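# A Short Proof of a Corrected Convergence Theorem for Globally Projected Primal-Dual Frequency Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Chen state that globally projected primal-dual dynamics converge to a saddle point, both for general convex programs and for a distributed frequency controller. Both statements are false as printed, and this paper gives exact periodic counterexamples. It derives corrected statements from one differential inequality, with no added convexity or step-size condition. For a locally Lipschitz monotone map on a product of closed convex sets, with at least one equilibrium, the time averages of every trajectory in that product converge to an equilibrium. A coordinate itself converges exactly when its velocity tends to zero. For the linear network model with constant data, positive droop coefficients, smooth convex costs, a feasible dispatch problem and an admissible initial state, the frequencies, setpoints and line flows converge to optimal values. The internal controller states converge on average, and they converge outright if at most one unit ends at a capacity limit.

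**Index Terms:** Secondary frequency control, global projection, primal-dual dynamics, monotone maps, ergodic convergence.

## I. Introduction

Inverter-based resources (IBRs) can regulate frequency quickly, but their setpoints must respect hard capacity limits at every instant. Global projection enforces such limits with a Lipschitz vector field. Wang and Chen [1] combine it with a primal-dual method to coordinate grid-forming (GFM) and grid-following (GFL) inverters. Their Theorem 1 asserts that the whole closed-loop state converges when the costs are convex. Their Theorem 2 asserts the same for general convex programs.

**Neither theorem can be proved as printed, because both are false** (Section V). This paper gives a short proof of what remains true, together with exact conditions for the printed conclusions.

Globally projected dynamics are analyzed in [2]–[4]. The closest result is due to Liang [4]: trajectories of monotone problems are bounded, may cycle, and converge under strict monotonicity. The map of a Lagrangian that is affine in its multipliers is not strictly monotone, so that convergence result does not apply here. For the discontinuous tangent-cone projection, oscillations and remedies for them are studied in [5]–[7]. The related frequency controller of Mallada, Zhao and Low [8] converges for strongly convex costs that blow up at the capacity limits. That assumption excludes the saturation behind Example 2 below.

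The contributions are as follows.

1. **A short proof for arbitrary step sizes.** Lemma 1 follows from testing the projection inequality at three points, and averaging it gives Theorem 2. The argument uses no invariance principle, Jacobian, or derivative of a distance function. It allows unequal rates $\epsilon_j$, whereas the proof in [1] sets them all to one.
2. **Corrected theorems.** Under the hypotheses of [1, Theorem 1], all physical variables converge to an optimum (Theorem 1). For a smooth convex program with a saddle point, a trajectory converges exactly when its constraint violation tends to zero (Corollary 1).
3. **Counterexamples.** Both printed theorems fail for every choice of step sizes. The frequency-control theorem fails even for strongly convex costs.

Several ingredients are borrowed. The function $G$ below is a weighted form of Fukushima's regularized gap function [9]. For unit rates and a common $\alpha$, the function $V_w$ at an equilibrium $w$ is a multiple of the Lyapunov function in [1]. The decrease of $G$ corresponds to the $\delta$-passivity of target projection dynamics [10]. The averaging step is the Minty–Opial argument familiar from the ergodic theorem of Baillon and Brézis [11], [12]. The passage from averages to limits is Lorentz's Tauberian idea [13], used for nonexpansive maps by Bruck [14]. All these steps are proved in full here. To my knowledge, the derivation and weighting in Lemma 1 and the resulting corrections of [1] are new.

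## II. Dynamic Model and Problem Formulation

### A. Power Network Model

The model is that of [1], in vector form. Let $C$ be the incidence matrix of the network, $B$ the positive diagonal matrix of line parameters, and $L=CBC^\top$. Write $p$ for the IBR setpoints, $\omega$ for the frequency deviations, $P$ for the line flows and $d$ for the net loads. Then

$$
M\dot\omega=p-d-K\omega-CP,\qquad \dot P=E_PC^\top\omega. \tag{1}
$$

The droop matrix $K$ and all matrices $E_\bullet$ are positive diagonal, and $M=\operatorname{diag}(m_i)$ with $m_i\ge0$. Loads and limits are constant in time.

*Remark 1.* Taking every $m_i>0$ gives the primal-dual dynamics of [1]. Taking $E_P=B$, with $m_i>0$ at GFM buses and $m_i=0$ at GFL buses, gives the physical network on which Algorithm 1 of [1] runs. Both cases are covered. When $m_i=0$, the frequency $\omega_i$ is an affine function of $(p,P)$ and is not a state.

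### B. Optimal Frequency Control Problem

Let $\mathcal P=\prod_i[\underline p_i,\overline p_i]$ and $c(p)=\sum_i c_i(p_i)$. For virtual phase angles $\psi$, put $g(\psi)=[BC^\top\psi-\overline P;\ \underline P-BC^\top\psi]$. The modified optimal frequency control problem of [1] is

$$
\begin{aligned}
\min_{p\in\mathcal P,\ \omega,\ P,\ \psi}\quad & c(p)+\tfrac12\omega^\top K\omega\\
\text{s.t.}\quad & p-d-K\omega-CP=0,\qquad p-d-L\psi=0,\qquad g(\psi)\le0.
\end{aligned} \tag{2}
$$

The three constraints have multipliers $\lambda$, $\mu$ and $\sigma=[\sigma^+;\sigma^-]\ge0$.

**Assumption 1.** Each $c_i$ is convex with a locally Lipschitz derivative, and (2) is feasible.

This is weaker than [1, Assumption 1], which also requires second derivatives and Slater's condition.

## III. Distributed Control Algorithm and Its Convergence

Write $\Pi$ for Euclidean projection and $(\cdot)_+$ for the componentwise positive part. For $\alpha>0$, the controller of [1] is

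$$
\begin{aligned}
\dot p&=E_p\big[\Pi_{\mathcal P}\big(p-\alpha(\nabla c(p)+\omega+\mu)\big)-p\big],\\
\dot\mu&=E_\mu(p-d-L\psi),\\
\dot\psi&=E_\psi\big(L\mu-CB(\sigma^+-\sigma^-)\big),\\
\dot\sigma&=E_\sigma\big[(\sigma+\alpha g(\psi))_+-\sigma\big].
\end{aligned} \tag{3}
$$

A state is *admissible* if $p\in\mathcal P$ and $\sigma\ge0$.

**Proposition 1.** *Under Assumption 1, the system (1), (3) has an equilibrium. With $\lambda=\omega$, its equilibria are exactly the primal-dual optimal solutions of (2). Each has $\omega=0$.*

The routine proof is in Appendix A. The following theorem replaces [1, Theorem 1] and is proved in Section IV-D.

**Theorem 1.** *Let Assumption 1 hold, and let the step sizes be arbitrary and positive. From each admissible initial state, (1), (3) has a unique solution on $[0,\infty)$, which is bounded and admissible. There is a primal-dual optimal solution of (2), marked by stars, such that:*

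*(A) $(p,\omega,P)\to(p^*,0,P^*)$.*

*(B) The time averages of $(\psi,\mu,\sigma)$ converge to $(\psi^*,\mu^*,\sigma^*)$.*

*(C) The whole state converges to this solution if and only if $p-d-L\psi\to0$. This holds whenever at most one $p_i^*$ is at a capacity limit.*

Example 2 shows that "at most one" cannot be replaced by "at most two".

*Remark 2.* In the physical network, $E_P=B$ and $P(0)\in\operatorname{range}(BC^\top)$, so $P^*=BC^\top\theta$ for some $\theta$. Then $L\theta=CP^*=L\psi^*$. Since $\ker L=\ker C^\top$, it follows that $P^*=BC^\top\psi^*$. The actual flows therefore meet the thermal limits in steady state, even if $\psi$ keeps oscillating.

## IV. Theoretical Stability Analysis

### A. General Problem Formulation

Let $\mathcal Z=\prod_j\mathcal Z_j\subseteq\mathbb R^N$ be a product of nonempty closed convex sets, and let $\Omega:\mathcal Z\to\mathbb R^N$. Define

$$
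\mathcal Z^*=\{w\in\mathcal Z:\ \langle\Omega(w),y-w\rangle\ge0\ \text{ for all } y\in\mathcal Z\}.
$$

**Assumption 2.** The set $\mathcal Z^*$ is nonempty. The map $\Omega$ is locally Lipschitz and monotone, that is, $\langle\Omega(z)-\Omega(w),z-w\rangle\ge0$ on $\mathcal Z$.

The case considered in [1] is the convex program

$$
\min_{x\in\mathcal X}c(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le0. \tag{4}
$$

Here $\mathcal X$ is nonempty, closed and convex, $h$ is affine, and $c$ and the components of $g$ are convex with locally Lipschitz gradients. With $\mathcal L=c+\lambda^\top h+\sigma^\top g$, take

$$
z=(x,\lambda,\sigma),\qquad \mathcal Z=\mathcal X\times\mathbb R^l\times\mathbb R^m_{\ge0},\qquad \Omega=(\nabla_x\mathcal L,\,-h,\,-g).
$$

Since $\mathcal L$ is convex-concave, $\Omega$ is monotone and $\mathcal Z^*$ is the set of saddle points. Assumption 2 then asks only that a saddle point exist, which both the conclusion and the proof of [1, Theorem 2] presuppose.

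### B. Dynamics and Key Stability Result

For arbitrary $\epsilon_j,\alpha_j>0$, consider

$$
\dot z_j=\epsilon_j(q_j-z_j),\qquad q_j=\Pi_{\mathcal Z_j}\big(z_j-\alpha_j\Omega_j(z)\big). \tag{5}
$$

Two textbook facts will be used.

- *Projection inequality.* A point $q$ of a closed convex set $S$ equals $\Pi_S(y)$ if and only if $\langle y-q,w-q\rangle\le0$ for all $w\in S$. In particular, $\mathcal Z^*$ is the equilibrium set of (5).
- *Barbalat's lemma* [15, Lemma 8.2]. If $u(t)$ has a finite limit and $\dot u$ is uniformly continuous, then $\dot u\to0$.

Write $\bar z_{s,T}=\frac1T\int_s^{s+T}z(t)\,dt$.

**Theorem 2.** *Let Assumption 2 hold and let $z(0)\in\mathcal Z$.*

*(A) The dynamics (5) have a unique $C^1$ solution $z:[0,\infty)\to\mathcal Z$, and it is bounded. Every $w\in\mathcal Z^*$ is Lyapunov stable, and $\langle\Omega(z),z-w\rangle\to0$.*

*(B) There is $z^*\in\mathcal Z^*$ such that $\bar z_{s,T}\to z^*$ as $T\to\infty$, uniformly in $s\ge0$.*

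*(C) Let $\zeta$ be a scalar coordinate of $z$. If $\limsup_{t\to\infty}\dot\zeta\le0$, then $\zeta\to\zeta^*$. Conversely, if $\zeta$ converges, then $\dot\zeta\to0$.*

The next consequence, proved in Appendix B, says exactly when the conclusion of [1, Theorem 2] holds.

**Corollary 1.** *Suppose the Lagrangian of (4) has a saddle point. A trajectory of (5) in $\mathcal Z$ converges to a saddle point if and only if $h(x(t))\to0$ and $g(x(t))_+\to0$. Every such trajectory converges if $c$ is strictly convex.*

### C. Proof of Theorem 2

Let $W=\operatorname{diag}\big((\epsilon_j\alpha_j)^{-1}I\big)$, $\|y\|_W^2=y^\top Wy$ and $\epsilon_0=\min_j\epsilon_j$. Define the constraint reaction $\eta$ by

$$
W\dot z+\eta=-\Omega(z). \tag{6}
$$

For $w\in\mathcal Z$, put

$$
G=\tfrac12\|\dot z\|_W^2+\langle\eta,\dot z\rangle,\qquad V_w=\tfrac12\|z-w\|_W^2+\epsilon_0^{-2}G.
$$

Through (5), these are continuous functions of the state, and $G$ vanishes at equilibria.

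**Lemma 1.** *Along any solution in $\mathcal Z$, one has $G\ge0$. For every $w\in\mathcal Z$, the function $V_w$ is locally Lipschitz in time, and almost everywhere*

$$
\dot V_w\le-\langle\Omega(z),z-w\rangle. \tag{7}
$$

*Proof.* The functions $z$, $\Omega(z)$, $q$, $\dot z$ and $\eta$ are locally Lipschitz in time, hence differentiable almost everywhere. Put $r_j=\langle\eta_j,\dot z_j\rangle$. By (5) and (6),

$$
q_j=z_j+\dot z_j/\epsilon_j,\qquad z_j-\alpha_j\Omega_j(z)-q_j=\alpha_j\eta_j.
$$

The projection inequality therefore reads $\langle\eta_j,y-q_j\rangle\le0$ for all $y\in\mathcal Z_j$. Use it three times.

- The choice $y=z_j$ gives $r_j\ge0$. Hence $G\ge0$.
- The choice $y=w_j$ gives $\langle\eta_j,w_j-z_j\rangle\le r_j/\epsilon_j$.
- The choice $y=q_j(s)$ shows that $s\mapsto\langle\eta_j(t),q_j(s)\rangle$ is maximal at $s=t$. Hence $\langle\eta_j,\dot q_j\rangle=0$, that is, $\langle\eta_j,\ddot z_j\rangle=-\epsilon_jr_j$.

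Together with (6), these give

$$
\frac{d}{dt}\tfrac12\|z-w\|_W^2\le-\langle\Omega(z),z-w\rangle+\sum_j r_j/\epsilon_j,
$$

$$
\dot G=\langle W\ddot z+\dot\eta,\dot z\rangle+\langle\eta,\ddot z\rangle=-\Big\langle\frac{d}{dt}\Omega(z),\dot z\Big\rangle-\sum_j\epsilon_jr_j\le-\sum_j\epsilon_jr_j.
$$

The last step is monotonicity, applied to difference quotients. Since $1/\epsilon_j\le\epsilon_j/\epsilon_0^2$, adding $\epsilon_0^{-2}$ times the second line to the first proves (7). ∎

*Proof of (A).* Replacing $\Omega$ by $\Omega\circ\Pi_{\mathcal Z}$ extends (5) to a locally Lipschitz system on $\mathbb R^N$. Its unique maximal solution satisfies

$$
z_j(t)=e^{-\epsilon_jt}z_j(0)+\int_0^t\epsilon_je^{-\epsilon_j(t-s)}q_j(s)\,ds.
$$

This is a weighted average of points of $\mathcal Z_j$, so $z(t)\in\mathcal Z$. For $w\in\mathcal Z^*$,

$$
D_w:=\langle\Omega(z),z-w\rangle\ge\langle\Omega(z)-\Omega(w),z-w\rangle\ge0. \tag{8}
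$$

By Lemma 1, $V_w$ is nonincreasing. It also dominates $\frac12\|z-w\|_W^2$ and vanishes at $w$. This gives boundedness, global existence and stability.

Boundedness makes $\dot z$ and $D_w$ globally Lipschitz in time. Since (7) gives $\int_0^\infty D_w\,dt<\infty$, Barbalat's lemma yields $D_w\to0$.

*Proof of (B).* Call $u$ a *mean limit* if $\bar z_{s_n,T_n}\to u$ for some $s_n\ge0$ and $T_n\to\infty$. The averages lie in a compact subset of $\mathcal Z$. It therefore suffices to show that mean limits belong to $\mathcal Z^*$ and that any two coincide.

For any $w\in\mathcal Z$, monotonicity and (7) give $\langle\Omega(w),z-w\rangle\le-\dot V_w$. Integrating,

$$
\langle\Omega(w),\bar z_{s,T}-w\rangle\le\frac1T\sup_{t\ge0}V_w(z(t)),
$$

and the supremum is finite because $z$ is bounded. A mean limit $u$ thus satisfies $\langle\Omega(w),u-w\rangle\le0$ for all $w\in\mathcal Z$. Given $y\in\mathcal Z$, take $w=u+\tau(y-u)$, divide by $\tau$, and let $\tau\downarrow0$. The result is $\langle\Omega(u),y-u\rangle\ge0$, so $u\in\mathcal Z^*$.

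Let $u$ and $v$ be mean limits. The function $\phi=V_u-V_v$ is affine in the state. Moreover, $\phi(z(t))$ converges, because $V_u$ and $V_v$ are nonnegative and nonincreasing. Affine functions commute with averaging, so this limit equals both $\phi(u)=-\frac12\|u-v\|_W^2$ and $\phi(v)=\frac12\|u-v\|_W^2$. Hence $u=v$.

*Proof of (C).* Suppose $\limsup\dot\zeta\le0$, and fix $T$. Over any interval of length at most $T$ near time $t$, the coordinate $\zeta$ rises by at most $o(1)$ as $t\to\infty$. Therefore

$$
\bar\zeta_{t,T}-o(1)\le\zeta(t)\le\bar\zeta_{t-T,T}+o(1).
$$

Let $t\to\infty$ and then $T\to\infty$. The uniformity in (B) gives $\zeta\to\zeta^*$. The converse is Barbalat's lemma. ∎

### D. Proof of Theorem 1

Make each scalar state its own block, with $\mathcal Z_j=\mathbb R$ and $\alpha_j=1$ for the unconstrained ones. Then (1), (3) has the form (5), where

$$
\begin{aligned}
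\Omega_\omega&=K\omega+CP-p+d, & \Omega_P&=-C^\top\omega, & \Omega_p&=\nabla c(p)+\omega+\mu,\\
\Omega_\mu&=L\psi-p+d, & \Omega_\psi&=CB(\sigma^+-\sigma^-)-L\mu, & \Omega_\sigma&=-g(\psi).
\end{aligned}
$$

The couplings between different variables are skew-symmetric. With $\Delta$ denoting the difference between two states,

$$
\langle\Delta\Omega,\Delta z\rangle=\Delta\omega^\top K\Delta\omega+\langle\Delta\nabla c,\Delta p\rangle\ge\Delta\omega^\top K\Delta\omega. \tag{9}
$$

If $m_i=0$, then $\Omega_{\omega_i}\equiv0$, so removing $\omega_i$ from the state leaves (9) unchanged. By (9) and Proposition 1, Assumption 2 holds. Theorem 2 now gives the solution, the optimal point $z^*$, and part (B).

*Part (A).* By (8) and (9), $\omega^\top K\omega\le D_{z^*}\to0$. Thus $\omega\to0$, and $\dot P\to0$ by (1). Theorem 2(C) gives $P\to P^*$ and $M\dot\omega\to0$. Consequently,

$$
p=d+K\omega+CP+M\dot\omega\ \to\ d+CP^*=p^*.
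$$

*Part (C).* Put $e=p-d-L\psi$. Convergence to $z^*$ implies $e\to0$. Conversely, suppose $e\to0$. Then $\dot\mu\to0$ and $L\psi\to L\psi^*$. Since $\ker L=\ker C^\top$, it follows that $g(\psi)\to g(\psi^*)\le0$, and so

$$
\dot\sigma\le\alpha E_\sigma\, g(\psi)_+\to0.
$$

By Theorem 2(C), $(\mu,\sigma)\to(\mu^*,\sigma^*)$. Then (3) gives $\dot\psi\to0$, and hence $\psi\to\psi^*$.

Finally, let $p_i^*$ lie strictly between its limits. Since $p_i\to p_i^*$ and therefore $\dot p_i\to0$, the projected point in (3) also tends to $p_i^*$. The projection is thus eventually inactive, and $c_i'(p_i)+\omega_i+\mu_i\to0$. So $\mu_i$ converges, and Theorem 2(C) gives $e_i\to0$. If this applies to all buses but one, the remaining bus is covered by

$$
\mathbf 1^\top e=\mathbf 1^\top(p-d)\to\mathbf 1^\top L\psi^*=0.\qquad∎
$$

## V. Counterexamples

### A. General Convex Programs

The first example is the classical bilinear oscillator; compare [4]–[6].

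**Example 1.** In (4), take $\mathcal X=\mathbb R$, $c=0$, $h(x)=x$ and $g(x)=x-2$. All hypotheses of [1, Theorem 2] hold, and the origin is the only saddle point. Put $a=\epsilon_x\alpha_x$ and $b=\epsilon_\lambda\alpha_\lambda$. Then

$$
x=\cos(\sqrt{ab}\,t),\qquad \lambda=\sqrt{b/a}\,\sin(\sqrt{ab}\,t),\qquad \sigma=0
$$

satisfies $\dot x=-a\lambda$, $\dot\lambda=bx$ and $g(x)<0$. It solves (5) and does not converge.

The example also locates the error in [1]. The proof of Lemma 3 there infers from $\langle\Omega(z),z-z^*\rangle=0$ that $\Omega(z)$ is a positive multiple of $\Omega(z^*)$. On this orbit the inner product vanishes, but $\Omega(z)=(\lambda,-x,2-x)$ is never a multiple of $\Omega(0)=(0,0,2)$.

### B. Frequency Control

Droop damping does not rescue the printed theorem, because saturation can cut the controller's oscillations off from the network.

**Example 2.** Take two buses joined by one line, with $B=1$ and line limits $\pm2$. Let

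$$
d=(1,-1),\qquad \mathcal P=[-1,1]^2,\qquad c(p)=\tfrac12(p_1-2)^2+\tfrac12(p_2+2)^2.
$$

The point $p=\omega=0$, $P=\psi_1-\psi_2=-1$ is feasible and satisfies every inequality strictly. Hence [1, Assumption 1] holds.

Let $M$, $K$ and all step sizes be arbitrary. Write $E_\mu=\operatorname{diag}(a_1,a_2)$ and $E_\psi=\operatorname{diag}(b_1,b_2)$, and put $a=a_1+a_2$, $b=b_1+b_2$ and $\kappa=\sqrt{ab}$. For $0<\rho<\min\{1/a,\,2/\kappa\}$, set

$$
p=(1,-1),\qquad \omega=0,\qquad P=0,\qquad \sigma=0,
$$

$$
\mu=\rho\,(a_1,-a_2)\cos\kappa t,\qquad \psi=\rho\sqrt{a/b}\,(b_1,-b_2)\sin\kappa t.
$$

Each equation can be checked directly.

- Equation (1) holds because $p=d$.
- The equations for $\mu$ and $\psi$ hold because $\mu_1-\mu_2=\rho a\cos\kappa t$ and $\psi_1-\psi_2=\rho\kappa\sin\kappa t$.
- Since $|\mu_i|<1$, one has $c_1'(1)+\mu_1<0<c_2'(-1)+\mu_2$. The projection therefore returns $p$.
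- Since $|\psi_1-\psi_2|<2$, the multiplier $\sigma$ stays at zero.

This nonconstant periodic solution refutes [1, Theorem 1].

*Remark 3.* The failure does not require every unit to saturate. Join buses 1 and 2 to a central bus 0, with $B$ and all $E_\bullet$ equal to the identity and line limits $\pm2$. Take $c_i=p_i^2/2$, $d=(2,1,1)$, $|p_0|\le3$ and $|p_1|,|p_2|\le1$. The dispatch $(2.5,0.75,0.75)$ is strictly feasible. The vector $v=(0,1,-1)$ satisfies $Lv=v$, and the same checks give the periodic solution

$$
p=d,\qquad \omega=0,\qquad P=0,\qquad \sigma=0,\qquad \mu=-2\cdot\mathbf 1+v\cos t,\qquad \psi=v\sin t.
$$

## VI. Conclusion

Convexity alone does not force globally projected primal-dual dynamics to converge. Under Assumption 2, one differential inequality shows that their averages converge, as does every coordinate whose velocity tends to zero. For the distributed controller of [1] with constant data, this recovers nominal frequency and optimal dispatch under the original hypotheses and for all positive step sizes. Only the internal controller states can fail to settle. Time-varying limits and the communication-free controller of [1] are not treated here.

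## Appendix

### A. Proof of Proposition 1

The image of the feasible set of (2) in the $(p,\omega)$ coordinates is a nonempty polyhedron, on which the objective has compact sublevel sets. A minimizer therefore exists. All constraints are affine and the objective is convex, so the Karush–Kuhn–Tucker conditions are necessary and sufficient for optimality.

Stationarity in $\omega$ reads $\lambda=\omega$. After this substitution, the remaining conditions say exactly that the right-hand sides of (1) and (3) vanish. At such a point, $C^\top\omega=0$ and $K\omega=C(BC^\top\psi-P)$. Hence $\omega^\top K\omega=0$. ∎

### B. Proof of Corollary 1

Saddle points are feasible, which gives necessity. For sufficiency, let $z^*$ be as in Theorem 2(B). The hypothesis gives $\dot\lambda\to0$ and $\dot\sigma\le\epsilon_\sigma\alpha_\sigma g(x)_+\to0$. By Theorem 2(C), $(\lambda,\sigma)\to(\lambda^*,\sigma^*)$.

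Put $\ell=\mathcal L(\cdot,\lambda^*,\sigma^*)$, which $x^*$ minimizes over $\mathcal X$. At any cluster point $\hat x$ of $x(t)$, Theorem 2(A) gives $\langle\nabla\ell(\hat x),\hat x-x^*\rangle=0$. By convexity, $\hat x$ also minimizes $\ell$, so the $x$-velocity vanishes at $(\hat x,\lambda^*,\sigma^*)$. Since the trajectory is bounded, $\dot x\to0$, and Theorem 2(C) gives $x\to x^*$.

Finally, $\mathcal L-c$ is convex-concave, so (8) gives

$$
0\le\langle\nabla c(x)-\nabla c(x^*),x-x^*\rangle\le D_{z^*}\to0.
$$

If $c$ is strictly convex, this forces $x\to x^*$, and the criterion applies. ∎
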